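# Minimax-Optimal Task Offloading in Small Cell Networks with Arbitrary Arrivals or Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small cell network must decide which offloaded tasks to accept before it knows their rewards, completion chances or resource use. Zhang et al. (ICPP 2020) modeled this as a constrained contextual bandit problem. For $\sigma$-Hölder means on $D$-dimensional contexts, they stated regret $O(T^{2/3-\sigma/D})$ and violation $O(T^{5/6})$. We show that this regret is unattainable, and we determine the optimal rates.

Our polynomial-time framework, PASC, has three subroutines: i) one that learns the per-slot constraints; ii) one that learns arbitrary rewards while the feasible sets shrink; iii) an audit that switches to optimistic learning when needed. Let $\zeta=\sigma/(D+2\sigma)$. Each node's violation is $\tilde O(T^{1-\zeta})$ for all arrivals and rewards, without cancellation across slots and without Slater's condition. The regret is $\tilde O(T^{1-\zeta})$ if *either* the rewards are stationary *or* the arrivals are identically distributed, and PASC is not told which. Both bounds are tight up to logarithms. If neither condition holds, linear regret is unavoidable.

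**KEYWORDS:** Small Cells, Task Offloading, Constrained Bandits, Sleeping Bandits

## 1 INTRODUCTION

Small cell nodes (SCNs) with edge servers let wireless devices offload delay-sensitive computation. An SCN has few beams and little computing capacity, and its links can be blocked. Coverage areas overlap, so the SCNs must also coordinate. Zhang et al. [1] capture these features in a model where task arrivals and rewards may both change over time.

These two kinds of change call for different methods. Confidence bounds tolerate arbitrary arrivals but need stable rewards. Efficient importance-weighting methods tolerate arbitrary rewards but need a stable arrival law. An operator rarely knows which assumption is right. Moreover, the constraints are unknown, so the set of admissible assignments changes as the system learns.

We propose PASC (Probe and Audit for Small Cells). Below, $M$ is the number of SCNs and $c$ is the number of beams per SCN. Our contributions are as follows.

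**First,** we replace Theorem 1 of [1] by tight bounds. Each SCN has violation $\tilde O(cT^{1-\zeta})$, measured slot by slot. The exponent is below $5/6$ when $D<4\sigma$, and $5/6$ is impossible when $D>4\sigma$. We also obtain the optimal regret against the per-slot oracle of [1], as a function of the reward variation.

**Second,** the same run has optimal regret against the best policy under *arbitrary* rewards, whenever arrivals are identically distributed. This is our main technical contribution. It needs an analysis of reward estimation on shrinking feasible sets, and a test that certifies low regret in one regime and almost never fails in the other. To our knowledge, no earlier polynomial-time algorithm is rate-optimal in both regimes, even for one SCN without constraints.

**Third,** we prove lower bounds that match in $T$, $M$ and $c$ for long horizons. They show that the regret stated in [1] cannot hold, and that some condition on arrivals or rewards is necessary.

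Sec. 2 reviews earlier work and Sec. 3 gives the model. Sec. 4 presents PASC, Sec. 5 compares it with lower bounds, and Sec. 6 concludes.

## 2 RELATED WORK

**Task Offloading.** The algorithm LFSC [1] combines the constrained bandit method of Cai et al. [2] with a grid on the contexts and a greedy assignment. In [1, App. A.1], the approximation error of the grid multiplies the bandit bound, whereas it must be added once per slot. This step produces the exponent $2/3-\sigma/D$.

**Multi-armed Bandit Schemes.** Chen et al. [3] and Nika et al. [4] allow arbitrary arrivals but assume stationary rewards. Suk and Kpotufe [5] give optimal dynamic regret for Lipschitz rewards with a fixed context law. None of these works has unknown constraints.

For i.i.d. availability and arbitrary losses, Neu and Valko [6] obtain regret of order $T^{2/3}$. Schneider and Zimmert [7] obtain $\tilde O(\sqrt{NT})$ when one of $N$ arms is played. Van Erven et al. [8] handle combinatorial actions with a larger power of $N$, which worsens the exponent of $T$ after discretization. These algorithms are given the feasible sets, and their guarantees need i.i.d. arrivals.

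When arrivals and losses are both arbitrary, Kleinberg et al. [9] compete with priority orders in exponential time. Gaillard et al. [10] bound a sleeping internal regret.

For unknown constraints, Bernasconi et al. [11] and Stradi et al. [12] allow adversarial rewards on a fixed arm set. Sarkar and Sinha [13] allow adversarial contexts with fixed mean rewards.

**Borrowed Tools.** We use optimistic feasible sets [11] and periodic restarts [14]. Taken alone, parts (a) and (b) of our Theorem 1 follow from these standard ideas. Our probes are a form of geometric resampling [15] on later arrivals. Later rounds are also used for estimation in [6], and by Kulkarni et al. [16], who treat the wait as a feedback delay. Our regularizer weights follow AdaGrad [17] and play the role of the log-barrier in [18]. Testing and then switching follows Bubeck and Slivkins [19], who use it for stochastic versus adversarial rewards.

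## 3 SYSTEM MODEL

### 3.1 System Overview

There are $M$ SCNs and $T$ slots, with $T$ even for convenience. The *arrival* $x_t$ lists the tasks of slot $t$, their contexts $\phi_i\in[0,1]^D$, and the set $\mathcal D_{m,t}$ of tasks covered by each SCN $m$. We have $|\mathcal D_{m,t}|\le K_m$ and put $K=\sum_m(K_m+1)$.

### 3.2 Task Offloading Problem

**Random Processes.** When SCN $m$ serves a task with context $\phi$, it observes a compound reward, a completion outcome and a resource consumption. We assume consumption is bounded, and choose units so that all three lie in $[0,1]$. Given $x_t$, their unknown means are $g_t^m(\phi)$, $v^m(\phi)$ and $q^m(\phi)$. As in [1], only the reward mean may depend on $t$.

The pairs (arrival, outcomes) of different slots are independent of each other and of the controller's random bits. Their laws are otherwise arbitrary. In particular, $(x_t)$ may be any fixed sequence, and outcomes within a slot may be correlated.

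**Assumption 1** (as in [1]). For known $L>0$ and $\sigma\in(0,1]$, each mean function $l$ satisfies $|l(\phi)-l(\phi')|\le L\|\phi-\phi'\|^\sigma$.

**Problem Formulation.** After seeing $x_t$, the controller chooses selection probabilities $p_i^{m,t}\ge0$ for $i\in\mathcal D_{m,t}$. The relaxed program of [1] for slot $t$ is

$$\text{maximize}\quad g_t(p)=\sum_{m,i}g_t^m(\phi_i)p_i^m$$

subject to

$$\sum_ip_i^m\le c\quad\forall m,\qquad \sum_mp_i^m\le1\quad\forall i,\tag{1}$$

$$\sum_iv^m(\phi_i)p_i^m\ge\alpha,\qquad\sum_iq^m(\phi_i)p_i^m\le\beta\qquad\forall m.\tag{2}$$

We assume that it is almost surely feasible, but not that it is strictly feasible. Let $p_t^*$ be an optimal solution and $p_t$ the controller's choice, which must satisfy (1).

**Regret and Violation.** A *policy* is a measurable map $u$ from arrivals to vectors satisfying (1) and (2). Define

$$R(T)=\mathbb E\sum_t\big[g_t(p_t^*)-g_t(p_t)\big],\qquad R_{\rm pol}(T)=\sup_u\,\mathbb E\sum_t\big[g_t(u(x_t))-g_t(p_t)\big].$$

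The first is the regret of [1]. The two agree when the reward variation

$$\Delta=\sum_{t<T}\max_m\|g_{t+1}^m-g_t^m\|_\infty$$

is zero. The violation of SCN $m$ is

$$V_m^+(T)=\mathbb E\sum_t\Big(\Big[\alpha-\sum_iv^m(\phi_i)p_i^{m,t}\Big]_++\Big[\sum_iq^m(\phi_i)p_i^{m,t}-\beta\Big]_+\Big).$$

The violations $V_1,V_2$ of [1] concern the two constraints in (2). They take the positive part after summing over $t$, and then sum over $m$. Hence $V_1+V_2\le\sum_mV_m^+$.

### 3.3 Discussion

Without a limit on $\Delta$, $R(T)$ can be linear even for constant arrivals (Theorem 2). For arbitrary rewards we therefore use $R_{\rm pol}$. Its comparator may be any feasible policy, with no smoothness requirement.

## 4 ALGORITHM DESIGN AND ANALYSIS

### 4.1 Challenges and Solutions

To learn arbitrary rewards, an observation should be weighted by the inverse of its probability, averaged over the unknown arrival law. We instead keep the observation alive as a *probe*. The probe is counted once per round until the policy that produced it would have produced it again.

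Learning the constraints makes the policy jump, which disturbs the live probes. We regularize a task type more strongly when its probes live long. A jump then raises the regularized objective by enough to pay for most of the disturbance.

Probes can fail when arrivals are not identically distributed. We therefore hold out half of the slots and use them to audit the learner. With stable rewards, passing the audit certifies low regret. With identically distributed arrivals, the audit is passed with high probability, whatever the rewards.

### 4.2 Algorithm Details

**Rounds and Reports.** Two consecutive slots form a *round*, and $\tau\le T/2$ rounds form a *block*. The last block may be shorter. In the algorithm and its analysis, $s,r,t$ index rounds within a block.

Both slots of a round use the same map from arrivals to selection probabilities. Dependent rounding [20] converts any vector satisfying (1) into a random integral assignment that satisfies (1) and has the same marginals.

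After round $t$, a fair coin labels one slot *training* and the other *audit*. We write $x_t$ and $x_t'$ for their arrivals. Each SCN picks one of its $c$ beams uniformly and *reports* the task served on it in the training slot, with its outcomes, or reports "idle". Thus SCN $m$ reports task $i$ of either slot with probability $p_i^m/(2c)$.

**Grids and Types.** We use a coarse grid of $n=\lceil\tau^{1/(D+2\sigma)}\rceil^D$ equal cubes and a fine grid of $n'=\lceil T^{1/(D+2\sigma)}\rceil^D$ equal cubes. Within a cube, a mean function varies by at most $\varepsilon=LD^{\sigma/2}\tau^{-\zeta}$ and $\varepsilon'=LD^{\sigma/2}T^{-\zeta}$, respectively.

We identify $p$ with a vector $a$ on at most $K$ *edges*, where $a_{m,i}=p_i^m/c$ and $a_{m,\rm idle}=1-\sum_ia_{m,i}$. Then $\sum_ea_e=M$. The *type* $j_e$ of edge $e$ is its SCN together with its coarse cube or "idle". There are $N=M(n+1)$ types. Write

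$$a[j]=\sum_{e:\,j_e=j}a_e\le1,\qquad\langle\ell,a\rangle=\sum_j\ell(j)\,a[j].$$

A report with reward $G$ has *loss* $1-G/2$, and an idle report has loss 1. Let $Y_t$ be the total reported loss in round $t$. If the training slot has mean reward $g(p)$, then $Y_t$ has mean $M-g(p)/(2c)$.

**Parameters.** Set

$$\Lambda=4\ln\big(2K(n'+1)T\big),\qquad\Gamma=\sqrt{MN\tau},\qquad H=\big\lceil\sqrt{N\tau/M}\,\big\rceil,\qquad B=82\Lambda^6\Gamma+2\Lambda^2KN,$$

$$\eta=\frac1{32\Lambda^5H},\qquad\rho=16\Lambda^4\eta^2,\qquad\delta=\frac\rho\tau,\qquad\nu=\frac1{KT},\qquad w(k)=\sqrt{\frac{\Lambda}{k+1}}.$$

Note that $\rho\Lambda/\eta=1/(2H)$.

**Constraint Learning.** For each SCN and fine cube we keep bounds $\bar v$ and $\underline q$, initially 1 and 0. They are never reset. When the number $k$ of reports from that SCN and cube reaches a power of two, we use their empirical means $\hat v,\hat q$ to set

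$$\bar v\leftarrow\min\{\bar v,\ \hat v+w(k)+\varepsilon'\},\qquad\underline q\leftarrow\max\{\underline q,\ \hat q-w(k)-\varepsilon'\}.\tag{3}$$

Let $\mathcal A_t(x)$ be the polytope given by (1) and (2), with $v,q$ replaced by the bounds in force in round $t$. For each $x$ it only shrinks, and it changes at most $K(1+\log_2T)\le K\Lambda/2$ times. If it is empty, all SCNs stay idle.

**Probing.** Let $\pi_s$ be the map used in round $s$. A type-$j$ report in that round creates probe $(s,j)$, whose value $y_s(j)\in[1/2,1]$ is the reported loss. The probe is live from round $s+1$. At the end of each round $r$ in which it is live, it is killed with probability $\pi_s(x_r)[j]$, using a fresh uniform variable. It expires after round $s+H$ at the latest.

Let $A_{s,r}(j)$ indicate that probe $(s,j)$ exists and is live in round $r$. For each type define

$$z_r=\sum_sA_{s,r}y_s,\qquad d_r=\sum_sA_{s,r}(r-s),$$

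$$Z_t=\sum_{r\le t}z_r,\qquad U_t=\sum_{r\le t}\sum_sA_{s,r},\qquad\omega_t=1+\rho\sum_{r\le t}d_r.$$

These are known before round $t$. Define $\psi$ by $\psi(0)=0$ and $\psi'(a)=\ln\frac{a+\nu}{1+\nu}-1$. On $[0,1]$ we have $\psi'\in[-\Lambda,-1]$, so $-\Lambda a\le\psi(a)\le-a$. Put

$$F_t(a)=\sum_e\big[\eta Z_t(j_e)\,a_e+\omega_t(j_e)\,\psi(a_e)\big].$$

In probing mode, $\pi_t(x)\in\mathcal A_t(x)$ is a deterministically computed point with

$$\nabla F_t(\pi_t(x))\cdot(a-\pi_t(x))\ge-\delta\qquad\text{for all }a\in\mathcal A_t(x).\tag{4}$$

The Frank–Wolfe method finds such a point with $O(C/\delta)$ linear programs, where $C$ is the squared diameter times the Lipschitz constant of the gradient [21, Thm. 2]. Here $C=O(MT/\nu)$, because $\omega_t\le1+\rho H^2\tau\le2T$.

**Auditing.** Define

$$\underline\ell_t=\frac1t\Big[Z_t-[U_t-t]_+-\frac{\omega_t}{2\eta}\Big]_+ .$$

Since $Z_t\le U_t$, this vector lies in $[0,1]^N$. The audit after round $t$ is passed if

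$$\sum_{s\le t}Y_s\ \le\ \sum_{s\le t}\ \min_{a\in\mathcal A_t(x_s')}\langle\underline\ell_t,a\rangle+B.\tag{5}$$

After a failure, the rest of the block runs in *optimistic mode*. There $\pi_t(x)$ maximizes $\sum_{m,i}(\hat g+w(k))p_i^m$ over $\mathcal A_t(x)$. Here $k$ and $\hat g$ are the number and the mean reward of the reports of that edge's type since the failure, with $\hat g=0$ if $k=0$.

**Algorithm 1** Probe and Audit for Small Cells (PASC)

```
for each block do
    discard all probes; mode = probing
    for each round t of the block do
        serve both slots using the map π_t of the current mode
        toss the coin and collect the reports
        if mode = probing then
            kill, expire and create probes
            if (5) fails then mode = optimistic
        update the constraint bounds by (3)
```

### 4.3 Regret and Violation Analysis

The notation $\tilde O$ hides powers of $\ln(KT)$ and factors depending only on $L,D,\sigma$. Recall that $\zeta=\sigma/(D+2\sigma)$.

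**Theorem 1.** *PASC uses a number of operations polynomial in $K$ and $T$. A single run has all of the following guarantees.*

*(a) For all arrivals and rewards, every SCN has $V_m^+(T)=\tilde O(c\,T^{1-\zeta})$.*

*(b) For all arrivals and rewards,*
$$R(T)=\tilde O\big(Mc\,(T\tau^{-\zeta}+KT\tau^{-2\zeta}+\tau\Delta)\big).$$

*(c) Suppose that on each block the arrivals are identically distributed or the mean rewards are constant in time. The alternative may differ between blocks and is not known to PASC. Then, for any $\Delta$,*
$$R_{\rm pol}(T)=\tilde O\big(Mc\,(T\tau^{-\zeta}+KT\tau^{-2\zeta})\big),$$
*even if the comparator changes its policy between blocks.*

The term containing $K$ is dominated once $\tau\ge K^{1/\zeta}$. In that range, $\tau=T/2$ gives

$$R_{\rm pol}(T)=\tilde O\big(Mc\,T^{\frac{D+\sigma}{D+2\sigma}}\big)$$

whenever the arrivals are identically distributed or the rewards are stationary. In the same range, $\tau=\min\{T/2,\lceil(T/\Delta)^{1/(1+\zeta)}\rceil\}$ gives, for arbitrary arrivals,

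$$R(T)=\tilde O\Big(Mc\big(T^{\frac{D+\sigma}{D+2\sigma}}+\Delta^{\frac\sigma{D+3\sigma}}T^{\frac{D+2\sigma}{D+3\sigma}}\big)\Big).$$

To prove Theorem 1, we first analyze the constraints. Call an event *likely* if it fails with probability $O(1/(KT))$.

**Lemma 1.** *It is likely that every $\mathcal A_t(x)$ contains all vectors satisfying (1) and (2) for $x$. Moreover, $V_m^+(T)=O(c\sqrt{\Lambda n'T}+c\,\varepsilon'T)$.*

*Proof.* See Appendix A.1. □

Next we bound the regret of one block in each regime.

**Lemma 2.** *On a block $\mathcal B$ with reward variation $\Delta_{\mathcal B}$, the expected regret against the per-slot oracle is $O(cB+Mc\tau(\varepsilon+\Delta_{\mathcal B}))$.*

*Proof.* See Appendix A.2. □

**Lemma 3.** *On a block with identically distributed arrivals, it is likely that no audit fails. The expected regret against any policy is $O(cB+Mc\tau\varepsilon)$.*

*Proof.* See Appendix A.3. □

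Finally, $n'=O(T^{1-2\zeta})$, so Lemma 1 gives (a). Likewise $n=O(\tau^{1-2\zeta})$, so

$$B+M\tau\varepsilon=\tilde O(M\tau^{1-\zeta}+MK\tau^{1-2\zeta}).$$

There are at most $T/\tau$ blocks. Summing Lemma 2 gives (b). Applying Lemma 2 or Lemma 3 to each block gives (c). A round needs at most $H+2$ solutions of (4) and $O(\tau)$ further linear programs, which gives the running time. □

If the means are constant on each of $n$ known context classes, we can use the classes as both grids, with $\varepsilon=\varepsilon'=0$ and $\tau=T/2$. The lemmas then give violation $\tilde O(c\sqrt{nT})$ and, in either regime, regret $\tilde O(Mc(\sqrt{nT}+Kn))$.

## 5 PERFORMANCE EVALUATION

We evaluate PASC against lower bounds that hold for every algorithm. We report no simulations.

**Theorem 2.** *Let $L_1=\min(L,1)$ and $K_m=2c$. For every $T$ and every algorithm:*

*(i) Some instance with identically distributed arrivals and $\Delta=0$ has $R(T)=V_1(T)\ge L_1McT^{1-\zeta}/24$.*

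*(ii) For each $\Delta_0\in(0,T]$, some instance with $\Delta\le\Delta_0$ has $R(T)=\Omega\big(L_1Mc\,\Delta_0^{\frac\sigma{D+3\sigma}}T^{\frac{D+2\sigma}{D+3\sigma}}\big)$.*

*(iii) Some instance has $R_{\rm pol}(T)\ge L_1McT/4$. Some instance with constant arrivals has $R(T)\ge L_1McT/4$.*

*Proof.* See Appendix A.4. □

**Result Analysis.** By (i), the violation bound of PASC is optimal up to logarithms. By (i) and (ii), so are both tuned regret bounds when $\tau\ge K^{1/\zeta}$. By (iii), the hypothesis of Theorem 1(c) cannot be dropped.

Since $1-\zeta\ge2/3>2/3-\sigma/D$, part (i) contradicts the regret stated in [1], even for stationary rewards. It also contradicts the stated violation when $D>4\sigma$. For Lipschitz means on three-dimensional contexts, the dimension simulated in [1], the violation exponent improves from $5/6$ to the optimal $4/5$.

## 6 CONCLUSION

We determined the optimal regret and violation rates for the offloading model of [1]. One polynomial-time algorithm attains them under arbitrary arrivals and under arbitrary rewards, and no algorithm has sublinear regret when both are arbitrary.

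Several questions remain. The logarithmic factors are large, the regret has a lower-order term in $K$, and tuning $\tau$ for drift requires a bound on $\Delta$. Our model also excludes arrivals and rewards that react to the controller.

## REFERENCES

[1] X. Zhang, R. Zhou, Z. Zhou, J. C. S. Lui, Z. Li. An Online Learning-Based Task Offloading Framework for 5G Small Cell Networks. *ICPP*, 2020.

[2] K. Cai, X. Liu, Y. J. Chen, J. C. S. Lui. An Online Learning Approach to Network Application Optimization with Guarantee. *INFOCOM*, 2018.

[3] L. Chen, J. Xu, Z. Lu. Contextual Combinatorial Multi-armed Bandits with Volatile Arms and Submodular Reward. *NeurIPS*, 2018.

[4] A. Nika, S. Elahi, C. Tekin. Contextual Combinatorial Volatile Multi-armed Bandit with Adaptive Discretization. *AISTATS*, 2020.

[5] J. Suk, S. Kpotufe. Tracking Most Significant Shifts in Nonparametric Contextual Bandits. *NeurIPS*, 2023.

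[6] G. Neu, M. Valko. Online Combinatorial Optimization with Stochastic Decision Sets and Adversarial Losses. *NeurIPS*, 2014.

[7] J. Schneider, J. Zimmert. Optimal Cross-Learning for Contextual Bandits with Unknown Context Distributions. *NeurIPS*, 2023.

[8] T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An Improved Algorithm for Adversarial Linear Contextual Bandits via Reduction. 2025.

[9] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret Bounds for Sleeping Experts and Bandits. *Machine Learning* 80, 2010.

[10] P. Gaillard, A. Saha, S. Dan. One Arrow, Two Kills: A Unified Framework for Achieving Optimal Regret Guarantees in Sleeping Bandits. *AISTATS*, 2023.

[11] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond Primal-Dual Methods in Bandits with Stochastic and Adversarial Constraints. *NeurIPS*, 2024.

[12] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly Adapting to Adversarial Constraints in Constrained MABs. arXiv:2602.14543, 2026.

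[13] D. Sarkar, A. Sinha. A Simple Reduction Scheme for Constrained Contextual Bandits with Adversarial Contexts via Regression. arXiv:2602.05019, 2026.

[14] O. Besbes, Y. Gur, A. Zeevi. Stochastic Multi-Armed-Bandit Problem with Non-stationary Rewards. *NeurIPS*, 2014.

[15] G. Neu, G. Bartók. Importance Weighting Without Importance Weights: An Efficient Algorithm for Combinatorial Semi-Bandits. *JMLR* 17, 2016.

[16] A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing Feedback Delays to Non-Delayed Adversarial MDPs. arXiv:2611.17214, 2026.

[17] J. Duchi, E. Hazan, Y. Singer. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *JMLR* 12, 2011.

[18] D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, N. Cesa-Bianchi. A Unified Analysis of Nonstochastic Delayed Feedback for Combinatorial Semi-Bandits, Linear Bandits, and MDPs. *COLT*, 2023.

[19] S. Bubeck, A. Slivkins. The Best of Both Worlds: Stochastic and Adversarial Bandits. *COLT*, 2012.

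[20] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent Rounding and Its Applications to Approximation Algorithms. *JACM* 53(3), 2006.

[21] M. Jaggi. Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization. *ICML*, 2013.

[22] P. Rigollet, A. Zeevi. Nonparametric Bandits with Covariates. *COLT*, 2010.

[23] N. Littlestone. Learning Quickly When Irrelevant Attributes Abound. *Machine Learning* 2, 1988.

## A APPENDIX

Each union bound below covers $O(K(n'+1)T\Lambda)$ events of probability $O(e^{-\Lambda})$, and so yields a likely event. The failure of a likely event adds $O(c)$ to an expected regret or violation.

Lemmas 2 and 3 are trivial if $N>M\tau$, since then $B\ge M\tau$. In their proofs we may therefore use

$$H\le\tau,\qquad MH\le2\Gamma,\qquad N\tau/H\le\Gamma,\qquad N\le\Gamma.$$

We also use $\Lambda\ge11$ and the following inequality. Let $X_i$ be a finite adapted sequence whose conditional means are at most predictable values $m_i$. If $\lambda>0$ and $\lambda X_i\ge-1/2$, then with probability at least $1-e^{-\Lambda}$,

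$$\sum_i(X_i-m_i)\le\lambda\sum_iX_i^2+\Lambda/\lambda.\tag{6}$$

Indeed, $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Hence $\exp\sum_i(\lambda X_i-\lambda^2X_i^2-\lambda m_i)$ is a supermartingale, and Markov's inequality applies.

### A.1 Proof of Lemma 1

By the Azuma–Hoeffding inequality, the average of the first $k$ reports from an SCN and cube is within $w(k)$ of the average of their means, except with probability $2e^{-\Lambda}$. So it is likely that every update (3) satisfies

$$|\hat v-v^m(\phi)|\le w(k)+\varepsilon',\qquad|\hat q-q^m(\phi)|\le w(k)+\varepsilon'$$

for all $\phi$ in the cube. Call this event $\mathcal G$. The argument holds however the assignments are chosen.

On $\mathcal G$ we have $\bar v\ge v^m$ and $\underline q\le q^m$, which proves the first claim. Updates occur at powers of two. So both $\bar v-v^m$ and $q^m-\underline q$ are at most $3w(k)+2\varepsilon'$, where $k$ is the cube's count at the start of the round. In either mode, each violation in a slot is then at most $3\sum_ip_i^mw(k_i)+2c\varepsilon'$.

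A task is reported with probability $p_i^m/(2c)$, and an SCN reports once per round. Therefore

$$\mathbb E\sum_{\rm slots}\sum_ip_i^mw(k_i)=2c\,\mathbb E\sum_{\text{tasks reported by }m}w(k)\le4c\sqrt{\Lambda n'T}.\tag{7}$$

The last step uses $\sum_{k<k'}w(k)\le2\sqrt{\Lambda k'}$ and the Cauchy–Schwarz inequality over cubes. □

### A.2 Proof of Lemma 2

Condition on all arrivals. Let $\bar\ell(j)$ be the supremum of the mean loss of type $j$, over the slots of the block and the contexts of its cube. For idle types it is 1.

**The vector $\underline\ell_t$ is a lower bound.** Consider the run that stays in probing mode throughout the block. Fix $j$ and $t$, and let $W_s=\sum_{r\le t}A_{s,r}$.

For this step only, condition also on the labeling coins and on the uniform variables used for kills. The lifetime that a probe born in round $s$ would have is then determined by $\pi_s$, before its value is drawn. Thus $X_s=W_s(y_s-\bar\ell)$, taken as 0 when no probe is born, is adapted and has conditional mean at most 0. Also $|X_s|\le H/2$ and

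$$\sum_sX_s^2\le\tfrac14\sum_sW_s^2\le\tfrac12\sum_{r\le t}d_r.$$

Inequality (6) with $\lambda=2\Lambda\eta$ gives

$$Z_t-\bar\ell\,U_t\le\Lambda\eta\sum_{r\le t}d_r+\frac1{2\eta}\le\frac{\omega_t}{2\eta}.$$

Since $\bar\ell\,U_t\le\bar\ell\,t+[U_t-t]_+$, it is likely that $\underline\ell_t\le\bar\ell$ for all $t$ and all types.

**Probing mode.** Let $\theta$ be the last round in probing mode, and let $u_s'$ be the oracle's vector in the audit slot of round $s$. If $\theta>1$, the audit was passed after round $\theta-1$. So, on $\mathcal G$ and the event above,

$$\sum_{s\le\theta}\big(Y_s-\langle\bar\ell,u_s'\rangle\big)\le B+M.$$

The value $\langle\bar\ell,u_s'\rangle$ exceeds the oracle's mean loss in that slot by at most $M(\varepsilon+\Delta_{\mathcal B})/2$.

The event $\{\theta\ge s\}$ is determined before round $s$, and each slot gets each label with probability $1/2$. Hence $Y_s$ minus the oracle's mean loss in the audit slot has conditional mean $1/(4c)$ times the regret of round $s$. The expected regret in probing mode is therefore $O(cB+Mc\tau(\varepsilon+\Delta_{\mathcal B}))$.

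**Optimistic mode.** As in A.1, it is likely that each $\hat g$ is within $w(k)+\varepsilon+\Delta_{\mathcal B}$ of every mean reward of its type in the block. On $\mathcal G$, the oracle's vector lies in the polytope being optimized over. The regret of a slot is then at most

$$2\sum_{m,i}p_i^mw(k_{m,i})+2Mc(\varepsilon+\Delta_{\mathcal B}).$$

As in (7), the first term has expected sum $O(Mc\sqrt{\Lambda n\tau})=O(cB)$. □

### A.3 Proof of Lemma 3

We analyze the run that stays in probing mode throughout the block. We show that it likely passes every audit, in which case it is the actual run.

Let $\mathcal F_r$ be the history through round $r$. Let $\mathbb E_x$ denote the average over a fresh arrival, with everything else fixed, and put $P_r(j)=\mathbb E_x\,\pi_r(x)[j]$. Given the past, probe $(s,j)$ is born with probability $P_s(j)$, and it is killed with that same probability in each round of its life. Suppressing $j$,

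$$\mathbb E[A_{s,r}\mid\mathcal F_{s-1}]\le P_s(1-P_s)^{r-s-1}\le\frac1{r-s}.\tag{8}$$

Fix $t\le\tau$. The *life* of a probe is the set of rounds $r\le t$ in which it is live, and $W$ is the size of this set. Let $\kappa=2\Lambda^2$.

**Step 1: Four likely events.** Each is taken to hold for all $t$ and all types.

*(E1) At most $\kappa$ probes of a type are live in any round.*

Let $X=\sum_sA_{s,r}$. For $s_1<\dots<s_k<s_{k+1}=r$ we have $\prod_iA_{s_i,r}\le\prod_iA_{s_i,s_{i+1}}$, and $A_{s,s'}$ is $\mathcal F_{s'-1}$-measurable. Applying (8) from the last factor to the first gives

$$\mathbb E\binom Xk\le(1+\ln T)^k\le(\Lambda/2)^k.$$

Thus $\mathbb E(1+1/\Lambda)^X\le2$, and $\Pr(X>\kappa)\le2e^{-\Lambda}$.

*(E2) Every probe has $(P_s+1/T)W\le2\Lambda$.*

The geometric tail gives $\Pr(P_s(W-1)>\Lambda)\le e^{-\Lambda}$, and $\Lambda+2\le2\Lambda$.

*(E3) $\sum_{s\le t}Y_s\le\sum_{\rm probes}WP_sy_s+4\kappa\Gamma$.*

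For each type, apply (6) with $\lambda=\sqrt{N/(M\tau)}$ to the total value killed in round $r$. This value has conditional mean $\sum_sA_{s,r}P_sy_s$, and it is at most $\kappa$ on (E1). Its sum over rounds and types is at most $M\tau$. So the total value killed is at most $\sum WP_sy_s+(\kappa+\Lambda)\Gamma$.

A probe that was not killed has lived for $H$ rounds, is live in round $t$, or was born in round $t$. On (E1) there are at most $N(\kappa\tau/H+\kappa+1)\le(2\kappa+1)\Gamma$ such probes. Adding the two bounds proves (E3).

*(E4) $U_t\le t+\omega_t/(2\eta)$.*

For each power of two $h\le H$, define

$$S_s^h=\sum_{r\le t,\ h\le r-s<2h}A_{s,r},\qquad m_s^h=\mathbb E[S_s^h\mid\mathcal F_{s-1}].$$

By (8), $\sum_hm_s^h\le1$. Let $X_i$ be the sum of $S_s^h-m_s^h$ over the window $(i-1)h<s\le ih$. It is at least $-h$, has mean zero given $\mathcal F_{(i-1)h}$, and is $\mathcal F_{(i+2)h}$-measurable.

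All probes of the window with $S_s^h>0$ are live in round $ih+1$. So on (E1), the window sums of $S_s^h$ and $m_s^h$ are at most $\kappa h$ and $h$, respectively.

Apply (6) with $\lambda=3\Lambda^2\eta$ to each residue class of $i$ modulo 3. Writing $S^h,m^h$ for the sums over $s\le t$, we get

$$S^h-m^h\le\lambda h(\kappa S^h+m^h)+3\Lambda/\lambda.$$

This implies $S^h-m^h\le\lambda(\kappa+1)hS^h+3\Lambda/\lambda$, which is trivial when $m^h>S^h$. There are at most $\Lambda/2$ values of $h$, and $\sum_hhS^h\le\sum_{r\le t}d_r$. Hence

$$U_t-t\le8\Lambda^4\eta\sum_{r\le t}d_r+\frac1{2\eta}=\frac{\omega_t}{2\eta}.$$

Steps 2–5 are deterministic on $\mathcal G$ and (E1)–(E4).

**Step 2: A jump raises the objective.** For $r\ge2$, split the change of policy into two moves. The *jump* goes from $\pi_{r-1}(x)$ to an intermediate point $\tilde\pi_r(x)$, and the *smooth move* goes from $\tilde\pi_r(x)$ to $\pi_r(x)$.

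If $\mathcal A_r(x)=\mathcal A_{r-1}(x)$, set $\tilde\pi_r(x)=\pi_{r-1}(x)$. Otherwise let $\tilde\pi_r(x)$ minimize $F_{r-1}$ over $\mathcal A_r(x)$. In both cases it satisfies (4) for $F_{r-1}$ on $\mathcal A_r(x)$. Define

$$\chi(a,a')=\frac{(a-a')^2}{a+a'+2\nu},\qquad\chi_r(j)=\mathbb E_x\sum_{e:\,j_e=j}\chi\big(\pi_{r-1}(x)_e,\tilde\pi_r(x)_e\big),$$

$$J=\frac1{2\eta}\sum_{r=2}^t\sum_j\omega_{r-1}(j)\chi_r(j).$$

Since $\psi''(a)=1/(a+\nu)$, the Bregman divergence of $\psi$ is at least $\chi/2$. With $x$ suppressed, (4) and $\psi(a)\ge-\Lambda a$ give

$$\begin{aligned}
F_{r-1}(\tilde\pi_r)&\ge F_{r-1}(\pi_{r-1})+\tfrac12\sum_e\omega_{r-1}(j_e)\,\chi(\pi_{r-1,e},\tilde\pi_{r,e})-\delta,\\
F_{r-1}(\pi_r)&\ge F_{r-1}(\tilde\pi_r)-\delta,\\
F_r(\pi_r)&\ge F_{r-1}(\pi_r)+\eta\,\langle z_r-d_r/(2H),\pi_r\rangle.
\end{aligned}$$

Also $F_1(\pi_1)\ge-\Lambda M$. By (4) and $\psi(a)\le-a$, every $a\in\mathcal A_t(x)$ satisfies $F_t(\pi_t)\le\langle\eta Z_t-\omega_t,a\rangle+\delta$. Telescoping and averaging over $x$, and using $2\tau\delta/\eta\le1$, yields

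$$\sum_{r\le t}\sum_jP_r(j)\Big(z_r(j)-\frac{d_r(j)}{2H}\Big)+J\le\Phi_t+\frac{\Lambda M}\eta+1,\tag{9}$$

where $\Phi_t=\mathbb E_x\min_{a\in\mathcal A_t(x)}\langle Z_t-\omega_t/\eta,a\rangle$.

**Step 3: The size of the two moves.** Let $\tilde P_r(j)=\mathbb E_x\,\tilde\pi_r(x)[j]$ and

$$\mu_r(j)=\mathbb E_x\Big[\mathbf 1\{\mathcal A_r(x)\ne\mathcal A_{r-1}(x)\}\sum_{e:\,j_e=j}\big(\pi_{r-1}(x)_e+\tilde\pi_r(x)_e+2\nu\big)\Big].$$

The Cauchy–Schwarz inequality and the bound $K\Lambda/2$ on the number of changes give

$$|\tilde P_r(j)-P_{r-1}(j)|\le\sqrt{\chi_r(j)\mu_r(j)},\qquad\sum_{r,j}\mu_r(j)\le2MK\Lambda.\tag{10}$$

For the smooth move, put $a=\tilde\pi_r(x)$ and $a'=\pi_r(x)$. Adding their two inequalities (4) gives

$$\sum_e\omega_r(j_e)\big(\psi'(a_e')-\psi'(a_e)\big)(a_e'-a_e)\le2\delta+\sum_e\xi_e(a_e-a_e'),$$

where $\xi_e=\eta z_r(j_e)+\rho d_r(j_e)\psi'(a_e)$. Probes have value at least $1/2$ and age at most $H$, so $0\le\xi_e\le\eta\kappa$.

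The logarithmic mean is at most the arithmetic mean, so the left side is at least $2\sum_e\omega_r(j_e)\chi(a_e,a_e')$. On the right,

$$\xi_e|a_e-a_e'|\le\chi(a_e,a_e')+\xi_e^2(a_e+a_e'+2\nu)/4.$$

Since $\omega_r\ge1$ and $\eta^2\kappa^2=\rho/4$, we obtain $\sum_e\omega_r(j_e)\chi(a_e,a_e')\le3\rho M$.

Let $f(P)=\sqrt{P+1/T}$ and $\gamma_r(j)=|f(P_r(j))-f(\tilde P_r(j))|$. By Cauchy–Schwarz,

$$\gamma_r(j)^2\le\frac{(P_r(j)-\tilde P_r(j))^2}{P_r(j)+\tilde P_r(j)+2/T}\le\mathbb E_x\sum_{e:\,j_e=j}\chi(a_e,a_e').$$

Hence

$$\sum_j\omega_r(j)\gamma_r(j)^2\le3\rho M.\tag{11}$$

**Step 4: The disturbance to the probes.** For probe $(s,j)$, let $C=\sum_{r\in\rm life}[P_s-P_r]_+$. We claim that

$$\sum_{\rm probes}C\le J+\frac{\Lambda M}{4\eta}+7\Lambda^2\Gamma+2\Lambda^2KN.\tag{12}$$

During a life, $\omega_r\le\omega_s+\rho\kappa H^2\le2\omega_s$. Also $W^2\le2\sum_{r\in\rm life}(r-s)$ and $\rho d_r=\omega_r-\omega_{r-1}$. Therefore

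$$\sum_{\rm probes}\frac{W^2}{\omega_s}\le4\sum_{r,j}\frac{d_r(j)}{\omega_r(j)}\le\frac4\rho\sum_j\ln\omega_t(j)\le\frac{N\Lambda}\rho.\tag{13}$$

Call a probe *exceptional* if $W^2/\omega_s>1/(\rho K)$. By (13) there are at most $KN\Lambda$ of them, and by (E2) each has $C\le2\Lambda$. This gives the last term of (12).

Now consider the other probes. The function $\min(P,P_s)$ is 1-Lipschitz in $P$ and $2f(P_s)$-Lipschitz in $f(P)$. Telescoping it along the jumps and smooth moves, and using (10), gives

$$C\le W\sum_{r\in\rm life}\sqrt{\chi_r\mu_r}+2Wf(P_s)\sum_{r\in\rm life}\gamma_r.\tag{14}$$

For the first sum, the AM–GM inequality and $\omega_s\le\omega_{r-1}$ give

$$W\sqrt{\chi_r\mu_r}\le\frac{\omega_{r-1}\chi_r}{2\eta\kappa}+\frac{\eta\kappa\,\mu_r}{2\rho K}.$$

Each pair $(r,j)$ lies in at most $\kappa$ lives. By (10), the total over probes is at most $J+\eta\kappa^2M\Lambda/\rho=J+\Lambda M/(4\eta)$.

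By (E2) and Cauchy–Schwarz, the second term of (14) is at most

$$2\sqrt{2\Lambda}\,\sqrt{W^2/\omega_s}\,\Big(\sum_{r\in\rm life}\omega_r\gamma_r^2\Big)^{1/2}.$$

Summing over probes with Cauchy–Schwarz, (11) and (13) bounds its total by

$$2\sqrt{2\Lambda}\,\sqrt{N\Lambda/\rho}\,\sqrt{3\kappa\rho M\tau}\le7\Lambda^2\Gamma.$$

This proves (12).

**Step 5: The total loss.** In each round $r$ of a life, $y_s-(r-s)/(2H)$ lies in $[0,1]$. Thus

$$P_sy_s\le P_r\Big(y_s-\frac{r-s}{2H}\Big)+P_s\frac{r-s}{2H}+[P_s-P_r]_+.$$

Sum this over all probes and their lives. The first terms are bounded by (9) and the last terms by (12), and the quantity $J$ cancels. By (E1) and (E2), the middle terms total at most $\Lambda\kappa N\tau/H\le2\Lambda^3\Gamma$. Using (E3) and $5\Lambda M/(4\eta)\le80\Lambda^6\Gamma$, we get

$$\sum_{s\le t}Y_s\le\Phi_t+81\Lambda^6\Gamma+2\Lambda^2KN\le\Phi_t+B-M\sqrt{\Lambda\tau}.\tag{15}$$

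**Step 6: The audit and the regret.** By (E4), $t\underline\ell_t\ge Z_t-\omega_t/\eta$. Therefore

$$\Phi_t\le t\,\mathbb E_x\min_{a\in\mathcal A_t(x)}\langle\underline\ell_t,a\rangle.$$

In the run under analysis, the audit arrivals of the block are i.i.d. and independent of $\underline\ell_t$ and $\mathcal A_t(\cdot)$. When the constraint bounds are valid, the minimum lies in $[0,M]$. By Hoeffding's inequality, it is likely that for all $t$ the sum of minima in (5) is at least $\Phi_t-M\sqrt{\Lambda\tau}$. With (15), every audit is passed.

Finally, let $t$ be the last round of the block. Fix a policy $u$ and put $\bar u(j)=\mathbb E_x\,u(x)[j]$. On $\mathcal G$ we have $\Phi_t\le\sum_j\bar u(j)Z_t(j)$.

For each slot, take the supremum of the mean loss of type $j$ over its cube. Let $\ell_s(j)$ be the average of this value over the two slots of round $s$. As in (8),

$$\mathbb E[A_{s,r}y_s\mid\mathcal F_{s-1}]\le\ell_sP_s(1-P_s)^{r-s-1}.$$

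Summing over $r$ and $s$ gives $\mathbb EZ_t(j)\le\sum_{s\le t}\ell_s(j)$. Taking expectations in (15),

$$\mathbb E\sum_{s\le t}Y_s\le\sum_{s\le t}\sum_j\bar u(j)\ell_s(j)+B+O(1).$$

Each inner sum exceeds the mean loss of $u$, averaged over the two slots, by at most $M\varepsilon/2$. Multiplying by $4c$ converts losses to regret and proves the lemma. □

### A.4 Proof of Theorem 2

Parts (i) and (ii) adapt the constructions of [22] and [14]. Part (iii) uses the threshold construction from mistake-bound learning [23]. Throughout, coverage areas are disjoint, $q\equiv1$ and $\beta=c$.

**(i)** Let $h=\lceil T^{1/(D+2\sigma)}\rceil$ and $\epsilon=L_1T^{-\zeta}/12$. From the grid $\{0,1/h,\dots,1\}^D$, form $k\ge h^D/2$ disjoint pairs of points. For each SCN and pair, choose one *good* point uniformly and independently.

Set $v^m=1/2+\epsilon$ at good points and $v^m=1/2-\epsilon$ at their partners. Since $2\epsilon\le Lh^{-\sigma}$, McShane's extension followed by clipping gives a function that satisfies Assumption 1 and takes values in $[1/2-\epsilon,1/2+\epsilon]$. Let the reward equal the completion outcome, and let $\alpha=c(1/2+\epsilon)$.

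In each slot, each SCN independently draws a uniform pair and receives $c$ tasks at each of its two points. Tasks with the same context share one Bernoulli outcome, as in [1], and the two outcomes are independent.

The oracle serves the good tasks and is feasible. An SCN's regret in a slot equals its shortfall from $\alpha$. It is at least $2\epsilon(c-Q)\ge0$, where $Q$ is the mass placed on good tasks. Hence $R(T)=V_1(T)$.

Flip the good point of one pair at one SCN. Even with all outcomes revealed, the KL divergence between the two histories is at most $(T/k)\cdot2\cdot16\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, given that this pair arrives, the two expectations of $c-Q$ sum to at least $c/2$. Averaging over the good points gives regret at least $McT\epsilon/2$, and some choice attains the average.

**(ii)** Take $v\equiv1$ and $\alpha\le c$, and let $\tau_0=\min\{T,\lceil(T/\Delta_0)^{1/(1+\zeta)}\rceil\}$. Use the rewards of (i) for horizon $\tau_0$, and redraw the good points every $\tau_0$ slots.

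If $\tau_0=T$, the variation is zero. Otherwise it is at most $T\tau_0^{-1-\zeta}\le\Delta_0$. There are at least $T/(2\tau_0)$ complete periods, and each has expected regret at least $L_1Mc\,\tau_0^{1-\zeta}/24$. The remaining slots have nonnegative regret. Since $\tau_0\le2(T/\Delta_0)^{1/(1+\zeta)}$, the bound follows.

**(iii)** Take $v\equiv1$ and $\alpha\le c$. Draw independent uniform signs $s_t$, and set

$$g_t^m(\phi)=\tfrac12+s_tL_1\big(\phi^{(1)}-\tfrac12\big),$$

where $\phi^{(1)}$ is the first coordinate. In slot $t$, each SCN receives $c$ tasks with first coordinate 1 and $c$ tasks with first coordinate

$$b_t=\tfrac14+\sum_{r<t}s_r2^{-r-2}\in(0,\tfrac12).$$

The sign $s_t$ is independent of everything the algorithm has seen, so the algorithm earns at most $Mc/2$ per slot on average.

The difference $b_{T+1}-b_t$ has sign $s_t$. Consider the fixed policy that serves the first group when the second group's coordinate is below $b_{T+1}$, and serves the second group otherwise. It earns at least $Mc(1/2+L_1/4)$ per slot on average. Some sign sequence therefore gives $R_{\rm pol}(T)\ge L_1McT/4$.

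With $b_t\equiv0$, the arrivals are constant, and the same calculation applies to the per-slot oracle. □
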